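# Restricted isometry from one trajectory of concatenated Markov chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Levorato, Mitra and Goldsmith proposed to learn a sparse cost-to-go function from the Bellman equations at the states visited by a network. For $n$ states, they state a restricted isometry property of order $S$ from $O(S^2\sqrt{n\log n})$ observations. We consider networks of $D$ independent sub-chains in which every self-loop and every $\tau$-step transition has probability at least $q$. The dictionary consists of $p$ bounded separable functions, and the full Bellman matrix, weighted by the stationary law, is assumed well conditioned on $S$-sparse vectors. For $S\ge2$ and fixed $q$ and accuracy, we prove that
$$O\big(S\log S\log p+\tau S\log^6S\,\log(DS)\big)$$
consecutive states, compressed to $O(S\log(ep/S))$ random projections, preserve the stationary Bellman norm of all $S$-sparse vectors. Thus the mixing time does not multiply $\log p$. For $p=n$ and $D^{12}\le S\le2^{\sqrt D}$, the first term is necessary in the worst case up to a constant, and the second up to a power of $\log S$.

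## Introduction

The state of a wireless network is a list of counters, buffer levels and channel variables. The number $n$ of states is exponential in the length $D$ of this list, so a learning algorithm sees very few of them. Levorato, Mitra and Goldsmith [1] expand the cost-to-go function in a dictionary and apply compressed sensing to the Bellman equations at the visited states. Their Theorem 2 states that, for a concatenation of simple sub-chains, the sensing matrix has the restricted isometry property (RIP) of order $S$ with $O(S^2\sqrt{n\log n})$ observations.

Two resources are involved: the number $K$ of random projections and the length $T$ of the trajectory. The proof in [1] lets the projection act on all $n$ states, so it concerns only $K$. Standard results [2,3] already reduce $K$ to order $S\log(en/S)$. The learning time, however, is $T$, and the rows collected along a trajectory are strongly dependent. We make three contributions.

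1. For independent sub-chains with self-loops, we bound $T$ by the cost of independent sampling *plus* a mixing term that grows only as $\log D$. The bound scales with a coherence and conditioning parameter of the dictionary. Reversibility and a stationary start are not needed.
2. We prove a lower bound that matches the mixing term up to a power of $\log S$, for $S\le 2^{\sqrt D}$ and fixed $q$.
3. We show that the additive bound can fail when the sub-chains are dependent.

For independently sampled rows, Rudelson and Vershynin [4] and Haviv and Regev [5] obtained bounds nearly linear in $S$. Burstein, Iosevich and Krause [6] recently reached $O(S\log S\log(en/S))$ for flat orthogonal transforms, matching the lower bound of Błasiok et al. [7] for Walsh matrices. For rows sampled along a reversible chain with spectral gap $1/\tau$, Chauffert et al. [8] proved sparse recovery from $O(\tau S^2\log n)$ steps and left a bound linear in $S$ open. Dependence is usually handled by blocking or thinning, as in [9], which multiplies the independent sample size by a mixing time. Ziemann and Tu [10] confine the effect of dependence to a burn-in period for least squares. Our question concerns such a period: the time needed for the empirical norm to become accurate.

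The table compares these bounds for the on/off network defined below, with $\tau\ge2$, $n=2^D$ and $S\le\sqrt n$.

| Method | Order of the bound |
|---|---|
| Stated in [1] | $S^2\sqrt{n\log n}$ |
| Markov sampling [8] | $\tau S^2\log n$ |
| [6], using one state per mixing time | $\tau\log D\cdot S\log S\log n$ |
| Theorem 1 | $S\log S\log n+\tau S\log^6S\log(DS)$ |

The last bound is of smaller order than the third whenever $\log^6S=o(D)$.

The next two sections describe the model and its product structure. The bounds follow, and their proofs are in Appendices 1 and 2. Throughout, $c,C,C_0,\dots$ are positive absolute constants.

## System model and problem formulation

Let $X_0,X_1,\dots$ be a Markov chain on $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_D$, with $|\mathcal S_d|\ge2$ and $n=|\mathcal S|$. As in the analysis of [1], the sub-chains move independently:
$$P=P_1\otimes\dots\otimes P_D .$$
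The initial state is arbitrary. We assume that, for some $q\in(0,1/2]$ and integer $\tau\ge1$,
$$P_d(s,s)\ge q,\qquad P_d^{\tau}(s,s')\ge q\qquad\text{for all }d\text{ and }s,s'\in\mathcal S_d. \tag{1}$$
If the sub-chains come from a finite family of irreducible chains with a self-loop at every state, then (1) holds with $q,\tau$ independent of $D$. This covers the forward counters and random walks of [1], and its backward counters when they have self-loops. Condition (1) implies $|\mathcal S_d|\le1/q$. The stationary law $\pi=\bigotimes_d\pi_d$ satisfies $\pi_d(s)\ge q$.

For a discount factor $\gamma\in[0,1)$, put $B=I-\gamma P$. The cost-to-go function $\bar{\mathbf c}$ solves $B\bar{\mathbf c}=\mathbf c$. It is sought in the form $Wx$, where $W$ is a fixed real $n\times p$ dictionary and $x$ is $S$-sparse.

Let $\nu$ be the empirical law of $X_1,\dots,X_T$. Let $R$ be a $K\times n$ matrix with independent uniform entries $\pm K^{-1/2}$, independent of the chain. The sensing matrix is
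$$\Phi=R\,\mathrm{diag}(\nu)^{1/2}BW .$$
This is the matrix of [1], with each visited state weighted according to its frequency. Unvisited states do not enter it. As in [1, Theorem 2], the rows of $P$ at the visited states are taken to be exact.

For a probability measure $\mu$, write $\|f\|_\mu^2=\mu(f^2)$. We ask when $\|\Phi x\|_2$ is close to the stationary Bellman norm $\|BWx\|_\pi$ for all $S$-sparse $x$.

Comparison with $\|x\|_2$ requires a hypothesis on the full matrix, even if all states are observed. For example, the forward counter with $N$ states in [1, Equation (17)] has a column of squared norm at least $N/16$. For $N>16$ and $\gamma>0$, concatenating $D$ copies gives $B$ a column whose norm is exponential in $D$.

## Structure of the graph

Call $f$ *separable* if $f(s)=\prod_df_d(s_d)$. Let $\mathcal U$ be the multiplicative group of separable functions whose factors take values in $\{\pm1\}$. Let $\mathcal C$ be its convex hull, and $\|\cdot\|_{\mathcal U}$ the norm with unit ball $\mathcal C$. This is the atomic norm used for tensor completion in [11].

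A separable function bounded by 1 lies in $\mathcal C$: scale its factors into $[-1,1]$ and round them independently to random signs. Since $P$ preserves separability and does not increase the supremum norm, $P\mathcal C\subseteq\mathcal C$. Hence
$$\|Bf\|_{\mathcal U}\le2\|f\|_\infty\qquad\text{for separable }f. \tag{2}$$

The *weight* $|u|$ of $u\in\mathcal U$ is its number of nonconstant factors. We have $|uv|\le|u|+|v|$, and for integers $w\ge1$,
$$\#\{u\in\mathcal U:|u|\le w\}\le(D2^{1/q})^w. \tag{3}$$
Functions of large weight are numerous, but they are quickly forgotten, because a move in any of their sub-chains can change their sign. Slowly varying functions have small weight and are few. The damping of high weights also underlies learning from random walks on the hypercube [12]. We balance the two effects at every time scale.

## Performance bounds

### Minimum number of observations

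**Definition 1.** A matrix $\Psi$ satisfies $\mathrm{RIP}(S,\delta)$ if $(1-\delta)\|x\|_2^2\le\|\Psi x\|_2^2\le(1+\delta)\|x\|_2^2$ for every $S$-sparse $x$.

Write $W_j$ for the columns of $W$. For $1\le S\le p$, set
$$M=\max_j\|BW_j\|_{\mathcal U},\qquad \sigma=\min_{\substack{x\ S\text{-sparse}\\ \|x\|_2=1}}\|BWx\|_\pi,\qquad \bar S=\frac{SM^2}{\sigma^2}\ge S .$$
Some coherence parameter is unavoidable: when $W=I$ and $\gamma=0$, every state must be visited.

**Theorem 1.** *Let $P=\bigotimes_dP_d$ satisfy (1), and suppose $\sigma>0$. Let $\delta,\eta\in(0,1/2]$ and $L=\log(2\bar S/\delta)$. Suppose that*
$$T\ge \frac{C\bar S}{\delta^2}\left[\log\frac2\delta\Big(L\log 2p+\log\frac1\eta\Big)+\frac{\tau}{q^{7}}L^6\log\frac{D\bar S}{\delta\eta}\right] \tag{4}$$
*and $K\ge C\delta^{-2}\big(S\log(ep/S)+\log(1/\eta)\big)$. Then, with probability at least $1-\eta$, every $S$-sparse $x$ satisfies*
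$$(1-\delta)\|BWx\|_\pi^2\le\|\Phi x\|_2^2\le(1+\delta)\|BWx\|_\pi^2 .$$
*The same holds with $R$ omitted. In particular, if $\mathrm{diag}(\pi)^{1/2}BW$ satisfies $\mathrm{RIP}(S,\delta_0)$ with $\delta_0<1$, then $\Phi$ satisfies $\mathrm{RIP}(S,\delta_0+2\delta)$ on this event.*

The proof is in Appendix 1. In the following cases, $\bar S$ has a bound independent of $n$.

- **Orthonormal separable dictionaries.** Suppose the columns are separable, orthonormal in $L^2(\pi)$ and bounded by $M_0$. Since $P$ contracts $L^2(\pi)$, (2) gives $\bar S\le4SM_0^2/(1-\gamma)^2$.
- **Sign dictionaries for any sub-chains satisfying (1).** Take columns in $\mathcal U$ with $|W_iW_j|\ge q^{-1}\log 2S$ for $i\ne j$. Since $|\pi(u)|\le(1-2q)^{|u|}$, Gershgorin's theorem gives $\bar S\le8S/(1-\gamma)^2$. As $|\mathcal U|\ge n$, greedy selection and (3) provide at least $n^{1-o(1)}$ such columns when $q$ is fixed and $\log 2S\log D=o(D)$.
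- **The on/off network.** Each sub-chain lives on $\{\pm1\}$ and flips with probability $1/(2\tau)$, so (1) holds with $q=1/4$. The $n$ Walsh functions are eigenfunctions of $P$. Scale them so that $BW$ is the $\pm1$ Walsh matrix. Then $\bar S=S$, and Theorem 1 gives $\mathrm{RIP}(S,\delta)$ for every $\gamma<1$.

### Lower bounds

**Theorem 2.** *Consider the on/off network with its scaled Walsh dictionary, started from $\pi$. Let $S=2^g$ for an integer $g$. In each of the following cases, with probability $1-o(1)$ as $D\to\infty$, the kernel of $\Phi$ contains a nonzero $S$-sparse vector, whatever $R$ is:*

1. *$\tau=1$, $12\log_2D\le g\le D/2$ and $T\le cS\log S\log n$;*
2. *$\tau\ge1$, $1\le g\le\sqrt D$ and $T\le\tau S\log D/(8g)$.*

The proof is in Appendix 2; the first case follows from [7]. The chain in that case satisfies (1) for every $\tau$. So, at fixed accuracy, the worst-case trajectory length under (1) with $q=1/4$, $p=n$ and $\bar S=O(S)$ is $\Theta(S\log S\log n)$ whenever $S\ge D^{12}$ and $\tau\log^6S=O(D)$.

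The order of $K$ is also optimal at fixed accuracy: $\mathrm{RIP}(S,1/2)$ with $S\ge2$ requires $\Omega(S\log(ep/S))$ rows [13, Chapter 10].

Independence of the sub-chains cannot be dropped. Let a chain on $\{\pm1\}^D$ jump to a uniform state with probability $1/\tau$ and otherwise stay put. Its individual coordinates, stationary law and spectral gap are those of the on/off network, and the Walsh functions are again eigenfunctions. It visits at most $1+T/\tau$ states on average, so the same row bound forces $T=\Omega(\tau S\log(en/S))$.

## Conclusions

For independent sub-chains satisfying (1) and dictionaries with $\bar S=O(S)$, the dependence between consecutive states adds a term logarithmic in the number of sub-chains to the cost of independent sampling. We have not optimized the powers of $L$ and $1/q$ in that term. The analysis does not address noise in the estimated rows of $P$, nor does it bound $M$ for diffusion wavelets computed on the whole graph.

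## Appendix 1

### Proof of Theorem 1

We pass from $\nu$ to $\pi$ by replacing each observed state with its conditional law given increasingly distant states. Lemma 4 handles the first replacement. Lemmas 1–3 and Proposition 1 show that all later replacements together have a cost independent of the size of the dictionary.

#### Time scales

Fix an integer $b\ge1$, to be chosen at the end. Put
$$\beta=2^{-b},\qquad m_0=\beta^{-2},\qquad \Lambda=\log\frac{D2^{1/q}}{\beta\eta},\qquad w_*=\lceil C_0b/q^3\rceil .$$
Choose $k_*$ with $\tau w_*\le2^{k_*}<2\tau w_*$. For $0\le k\le k_*$, put $w_k=2^{k_*-k}w_*$ and assume
$$\ell_k:=\beta^2T/2^{k+1}\ge C_1\Lambda w_k. \tag{5}$$
Here $C_0,C_1$ are sufficiently large. Condition (5) is the same for all $k$, and holds if $T\ge C\tau b^2q^{-6}\Lambda/\beta^2$. By (3), at most $e^{\Lambda w}$ elements of $\mathcal U$ have weight at most $w$, for $w\ge1$.

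Sums over $t$ will run over the $T$ times following time $2^{k_*+1}$. This shift changes the empirical mean of a $[0,1]$-valued function by at most $\beta^2$.

Let $\mathcal F_t$ be the history up to time $t$. Define
$$Y_{t,0}=(X_{t-1},X_{t+1}),\qquad Y_{t,k}=X_{t-2^{k-1}}\quad(1\le k\le k_*+1).$$
The kernel $\Pi_kf(y)=\mathbb E[f(X_t)\mid Y_{t,k}=y]$ does not depend on $t$ and is a product over the sub-chains. Set
$$\nu_k(f)=\frac1T\sum_t\Pi_kf(Y_{t,k}),\qquad \Delta_k=\nu_k-\nu_{k+1},\qquad \|f\|_{(k)}^2=\nu_k(f^2)+\nu_{k+1}(f^2).$$
For a function $h$ of $Y_{t,k}$, set
$$A_kh=\frac1T\sum_th(Y_{t,k}),\qquad A_k'h=\frac1T\sum_t\mathbb E[h(Y_{t,k})\mid\mathcal F_{t-2^k}],\qquad \bar A_k=A_k+A'_k .$$
By the Markov property, $\nu_k(f)=A_k\Pi_kf$ and $\nu_{k+1}(f)=A'_k\Pi_kf$.

At the last scale,
$$|\nu_{k_*+1}(u)-\pi(u)|\le\beta^2\ \text{ for all }u\in\mathcal U,\qquad |\pi(u)|\le\beta^2\ \text{ if }|u|>w_*. \tag{6}$$
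Indeed, if $|u|>w_*$, both means have modulus at most $(1-2q)^{w_*}\le\beta^2/2$. Otherwise, coupling each of the $|u|$ relevant sub-chains to a stationary copy bounds the difference by $2w_*(1-q)^{w_*}\le\beta^2$.

**Lemma 1.** *Let $(\mathcal H_t)$ be a filtration and $r\ge1$ an integer. If $\xi_t$ is $\mathcal H_{t+r}$-measurable and $\mathbb E[e^{\xi_t}\mid\mathcal H_t]\le1$, then $\mathbb P(\sum_t\xi_t>rz)\le e^{-z}$.*

*Proof.* The sum over each residue class modulo $r$ has exponential moment at most 1. Hölder's inequality gives $\mathbb E\exp(r^{-1}\sum_t\xi_t)\le1$. Apply Markov's inequality. ∎

We use two consequences. First, let $\chi_t\in[0,1]$ be $\mathcal H_{t+r}$-measurable with $\mathbb E[\chi_t\mid\mathcal H_t]\le e^{-2a}$, where $a\ge1$. Taking $\xi_t=a\chi_t-e^{-a}$ gives, with probability at least $1-e^{-z}$,
$$\frac1T\sum_t\chi_t\le e^{-a}+\frac{rz}{aT}. \tag{7}$$

Second, let $\phi(y)=\min(y^2,|y|)$, so that $e^{y-\phi(y)}\le1+y+\phi(y)$ for all real $y$. Fix $h$ and $\theta,z>0$. Apply Lemma 1 with $\mathcal H_t=\mathcal F_{t-2^k}$, $r=2^{k+1}$ and
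$$\xi_t=y_t-\phi(y_t)-\mathbb E[y_t+\phi(y_t)\mid\mathcal H_t],\qquad y_t=\pm\theta h(Y_{t,k}).$$
Since $\phi(y+y')\le4y^2+2|y'|$, with probability at least $1-2e^{-z}$ we have
$$|(A_k-A_k')h|\le4\theta\,\bar A_k(h'^2)+2\bar A_k|h-h'|+\frac{\beta^2z}{\theta\ell_k} \tag{8}$$
simultaneously for all functions $h'$.

#### Functions of large weight

**Lemma 2.** *With probability at least $1-\eta/8$, we have $\bar A_k|\Pi_ku|\le\beta^2$ for all $k\le k_*$ and all $u\in\mathcal U$ with $|u|>w_k$.*

*Proof.* Put $\zeta_k=\frac{q^2}{2}\min(1,2^k/\tau)$. First consider one sub-chain, omit its index, and let $v$ be a nonconstant sign function on it. We claim that some state $s^*$ satisfies
$$\mathbb E\big[\,|\Pi_kv(Y_{t,k})|\ \big|\ X_{t-2^k}=s^*\big]\le1-\zeta_k. \tag{9}$$

Let $k=0$. The sign of $v$ changes within $\tau$ steps with probability at least $q$. So from some state $s^*$ it changes in one step with probability at least $q/\tau$. Let $p_\pm(s')$ be the probability that $v(X_t)=\pm1$ and $X_{t+1}=s'$, given $X_{t-1}=s^*$. The left side of (9) equals
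$$1-2\sum_{s'}\min(p_+(s'),p_-(s')).$$
If $v(s')\ne v(s^*)$, the paths $s^*,s^*,s'$ and $s^*,s',s'$ show that both $p_\pm(s')$ are at least $qP(s^*,s')$. This proves (9) for $k=0$.

Let $k\ge1$, $r=2^{k-1}$ and $\zeta=1-\pi(|P^rv|)$. The $\pi$-average of the left side of (9) is $1-\zeta$, so it suffices to show $\zeta\ge\zeta_k$. We may assume $\zeta<q^2$. Since $\pi(|P^jv|)$ is nonincreasing in $j$,
$$|P^jv(s)|\ge1-\zeta/q>1-q\qquad\text{for all }s\text{ and }j\le r .$$
If $P^jv(s)>0$, the self-loop gives $P^{j+1}v(s)\ge-(1-q)$, and symmetrically for negative values. Thus $P^jv(s)$ keeps its sign for $j\le r$, and $\|P^rv-v\|_\infty\le\zeta/q$. By (1) and telescoping,
$$2q\le\|P^{r\lceil\tau/r\rceil}v-v\|_\infty\le\lceil\tau/r\rceil\zeta/q .$$
This gives $\zeta\ge\zeta_k$ and proves (9).

Now fix $u$ of weight $w>w_k$, and put $V_t=|\Pi_ku(Y_{t,k})|$. Call $t$ *bad* if, at time $t-2^k$, fewer than $qw/2$ of the $w$ relevant sub-chains are in their states $s^*$. Otherwise call it *good*. By (1) and Chernoff's bound, $t$ is bad with probability at most $e^{-qw/8}$, given $\mathcal F_{t-2^k-\tau}$. At good times, independence and (9) give
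$$\mathbb E[V_t\mid\mathcal F_{t-2^k}]\le e^{-qw\zeta_k/2}.$$

Apply (7) with $z=4\Lambda w$ twice:

- to $\mathbf 1\{t\text{ bad}\}$, with $r=\tau$ and $a=qw/16$;
- to $V_t\mathbf 1\{t\text{ good}\}$, with $r=2^{k+1}$ and $a=qw\zeta_k/4$.

Since $w\zeta_k\ge q^2w_*/2$, both values of $a$ are at least $C_0b/8$. In both cases, (5) gives
$$\frac{rz}{aT}\le\frac{64\Lambda2^{k_*}}{q^3T}\le\frac{32\beta^2}{C_0C_1}.$$
Each of the two averages is therefore at most $\beta^2/4$, as is $e^{-qw\zeta_k/2}$. Counting the bad times once for $A_k$ and once for $A'_k$ gives $\bar A_k|\Pi_ku|\le\beta^2$. The total failure probability is at most $\sum_k\sum_{w>w_k}2e^{-3\Lambda w}\le\eta/8$. ∎

#### One time scale

Part (c) below uses Maurey's sampling method and amplitude thresholds, as in [4,5]. The additional point is that a sample is described only through its products of small weight.

**Lemma 3.** *With probability at least $1-\eta/4$, the conclusion of Lemma 2 and the following statements hold for all $k\le k_*$.*

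*(a) If $u\in\mathcal U$ and $|u|\le w_k$, then $|\Delta_k(u)|\le C\beta(|u|/w_k)^{1/4}$.*

*(b) Let $f=u_1+\dots+u_m$, where $m\le m_0$, $u_i\in\mathcal U$ and all $|u_iu_j|\le w_k/m_0$. Then $|\Delta_k(fv)|\le C\beta(\|f\|_{(k)}+\beta m)$ for all $v\in\mathcal U$.*

*(c) If $\lambda>0$ and $f\in\lambda\mathcal C$, then $|\Delta_k(f^2)|\le Cb\beta\lambda(\|f\|_{(k)}+\beta\lambda)$.*

*Proof.* Write $w=w_k$ and $\ell=\ell_k$. We apply (8) to deterministic finite families and intersect the resulting events with that of Lemma 2. In (b) and (c) we use every $\theta=2^{-i}$ with $0\le i\le3b+1$. The counts below and (5) show that the additional failure probabilities, summed over all families and scales, are at most $\eta/8$.

(a) If $|u|=0$, then $\Delta_k(u)=0$. For $|u|=j\ge1$, use
$$h=h'=\Pi_ku,\qquad \theta=\beta(j/w)^{1/4},\qquad z=\ell\sqrt{j/w}.$$
There are at most $e^{\Lambda j}$ such functions, and $z\ge C_1\Lambda(j+\sqrt w)/2$.

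(b) If all $|u_iv|>w$, Lemma 2 gives the bound $m\beta^2$. Otherwise, write $fv=(u_iv)\sum_ju_iu_j$ with $|u_iv|\le w$. If $w<m_0$, the sum is an integer constant of modulus at most $m_0$. If $w\ge m_0$, it has at most $m_0e^{\Lambda w}$ possible values as a function. So there are at most $e^{3\Lambda w}$ possible functions $fv$.

Use $h=h'=\Pi_k(fv)$ and $z=\ell$. Since $h^2\le\Pi_k(f^2)$,
$$|\Delta_k(fv)|\le4\theta\|f\|_{(k)}^2+\beta^2/\theta .$$
Choose $\theta$ within a factor 2 of $\beta/(\|f\|_{(k)}+\beta)$.

(c) By homogeneity, take $\lambda=1$. Draw independent $v_1,\dots,v_{m_0}\in\mathcal U$ with mean $f$. Expectations in this part are over these draws only. For $j\in\{1,2,4,\dots,m_0\}$, put
$$f_j=\frac1j\sum_{i\le j}v_i,\qquad G=\Pi_k(f^2),\qquad G_j=\Pi_k(f_j^2),$$
$$\tilde G_j=\frac1{j^2}\sum_{i,i'\le j}\Pi_k(v_iv_{i'})\,\mathbf 1\{|v_iv_{i'}|\le w\}.$$
Lemma 2 gives $\bar A_k|G_j-\tilde G_j|\le\beta^2$ for every draw.

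At each point, $|\sqrt{G_j}-\sqrt G|$ is at most $(\Pi_k(f_j-f)^2)^{1/2}$. The latter has mean at most $j^{-1/2}$ and changes by at most $2/j$ when one draw changes. McDiarmid's inequality yields
$$\mathbb P\big(|\sqrt{G_j}-\sqrt G|>(1+y)/\sqrt j\big)\le e^{-y^2/2}\qquad(y\ge0). \tag{10}$$
In particular, $\mathbb E(G_j-G)^2\le C(G/j+1/j^2)$.

Let $a_j=25b/j$. Define $\psi_j(y)$ to be $0$ for $y\le a_j$, to be $y$ for $y\ge2a_j$, and to be linear in between. It is 2-Lipschitz. We bound $\mathbb E(\psi_j(G_j)-\psi_j(G))^2$ in two cases.

- If $G\ge1/j$, the Lipschitz bound gives $CG/j$.
- If $G<1/j$, then $\psi_j(G)=0$. By (10), $\psi_j(G_j)\in[0,1]$ vanishes except with probability at most $\beta^4$.

Also $|\psi_j(G)-G|\le G\,\mathbf 1\{jG\le50b\}$. Summing over the $2b+1$ dyadic values of $j$ gives, pointwise,
$$\sum_jj\,\mathbb E(\psi_j(G_j)-G)^2\le C(bG+\beta^2). \tag{11}$$

For $j\ge2$, let
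$$h_j=\psi_j(\tilde G_j)-\psi_{j/2}(\tilde G_{j/2}),\qquad h_j'=\psi_j(G_j)-\psi_{j/2}(G_{j/2}).$$
To count the possible $h_j$, join $i,i'\le j$ when $|v_iv_{i'}|\le w$. Choose a spanning forest and label each of its edges by the product of its endpoints. Multiplying labels along paths determines every product within a component. Products between components do not occur in $\tilde G_j$ or $\tilde G_{j/2}$. The labelled forest therefore determines $h_j$. Recording a parent and a label for each vertex shows that, over all $f$ and all draws, there are at most $(je^{\Lambda w})^j\le e^{3j\Lambda w}$ possibilities.

Apply (8) to this family with $z=j\ell$, and with $j\theta$ in place of $\theta$. For every draw,
$$|(A_k-A_k')h_j|\le4\theta j\,\bar A_k(h_j'^2)+8\beta^2+\beta^2/\theta .$$
Since $\psi_1(\tilde G_1)=0$, the $h_j$ sum to $\psi_{m_0}(\tilde G_{m_0})$. We have $0\le\mathbb EG_{m_0}-G\le\beta^2$, and $|\psi_{m_0}(y)-y|\le25b\beta^2$ for $y\ge0$. Hence
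$$\bar A_k\big|\mathbb E\psi_{m_0}(\tilde G_{m_0})-G\big|\le Cb\beta^2 .$$
Sum over $j$, average over the draws and use (11). The result is
$$|\Delta_k(f^2)|\le Cb\big(\theta\|f\|_{(k)}^2+\beta^2/\theta\big).$$
Choose $\theta$ as in (b). ∎

#### All time scales

Summing (c) over $k$ would lose a factor depending on $\tau$. We avoid this by clustering the terms of $f$ and charging each cluster only for what lies outside a largest subcluster, as in a heavy-path decomposition.

**Proposition 1.** *On the event of Lemma 3, every $f\in\mathcal C$ satisfies*
$$|\nu_0(f^2)-\pi(f^2)|\le C\big(b^2\beta\|f\|_\pi+b^4\beta^2\big).$$

*Proof.* Consider lists $(u_i)_{i\in I}$ in $\mathcal U$ of length $m\le m_0$, with repetitions allowed. For $Q\subseteq I$, write $f_Q=\sum_{i\in Q}u_i$. Let $\epsilon\ge0$ be the least number such that
$$|\nu_k(f_I^2)-\pi(f_I^2)|\le\epsilon m\|f_I\|_\pi+\epsilon^2m^2 \tag{12}$$
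for all these lists and all $0\le k\le k_*+1$. Clearly $\epsilon\le1$. We show that $\epsilon\le Cb^2\beta$.

*Decomposition.* Fix a list, and put $\omega_j=w_*m_0^{2j}$ for $j\ge0$. The *clusters of level $j$* are the components of the graph on $I$ with edges $|u_iu_{i'}|\le\omega_j$. These partitions are nested. We stop at a level $J\ge1$ whose only cluster is $I$.

Products within a level-$j$ cluster have weight at most $m_0\omega_j$. Products between different level-$j$ clusters have weight greater than $\omega_j$. By (6), if $Q$ and its disjoint subsets $Q_l$ are unions of level-0 clusters, then
$$\sum_l\|f_{Q_l}\|_\pi^2\le\|f_Q\|_\pi^2+\beta^2|Q|^2. \tag{13}$$

For a cluster $Q$ of level 1, put $H_{1,Q}=f_Q^2$ and $\lambda_{1,Q}=|Q|$. For a cluster $Q$ of level $j\ge2$, let $Q^*$ be a largest level-$(j-2)$ cluster in $Q$, and put
$$H_{j,Q}=f_Q^2-\sum_{Q'}f_{Q'}^2,\qquad\lambda_{j,Q}=|Q|-|Q^*|.$$
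Here $Q'$ runs over the level-$(j-1)$ clusters in $Q$. Then $f_I^2=\sum_{j,Q}H_{j,Q}$.

*One cluster.* Put $e_Q=\|f_Q\|_\pi+(\epsilon+\beta)|Q|$. We claim that, for every $k\le k_*+1$,
$$|(\nu_k-\pi)(H_{j,Q})|\le Cb^2\beta\,\lambda_{j,Q}\,e_Q. \tag{14}$$
Omit the subscripts on $H$ and $\lambda$. The function $H$ is a sum of at most $2|Q|\lambda$ products $u_iu_{i'}$. Their weights are at most $m_0\omega_j$ and, if $j\ge2$, greater than $\omega_{j-1}$.

If $j\ge2$, let $k_1$ be the first scale with $w_{k_1}\le\omega_{j-1}$. If $j=1$, let $k_1=k_*+1$. For $k\ge k_1$, Lemma 2 and (6) give $|(\nu_k-\pi)(H)|\le4\beta^2|Q|\lambda$. It remains to bound $\sum_{k<k_1}|\Delta_k(H)|$.

By Lemma 3(a) and a geometric sum, the scales with $w_k\ge m_0^3\omega_j$ contribute at most $C\beta^2|Q|\lambda$. The other scales satisfy $\omega_{j-1}\le w_k<m_0^5\omega_{j-1}$, so there are at most $10b$ of them. Fix one.

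By (12) and (13), every union $Q''\subseteq Q$ of level-0 clusters satisfies $\|f_{Q''}\|_{(k)}\le\sqrt2\,e_Q$. If $j=1$, Lemma 3(c) gives $|\Delta_k(H)|\le Cb\beta\lambda e_Q$. If $j\ge2$, let $Q^+$ be the level-$(j-1)$ cluster containing $Q^*$. Then
$$H=2f_{Q^*}f_{Q\setminus Q^+}+f_{Q\setminus Q^*}^2-f_{Q^+\setminus Q^*}^2-\sum_{Q'\ne Q^+}f_{Q'}^2 .$$
Products within $Q^*$ have weight at most $m_0\omega_{j-2}\le w_k/m_0$. So Lemma 3(b) applies to $f_{Q^*}u_i$ for each of the at most $\lambda$ indices $i\in Q\setminus Q^+$. The squared lists have total length $2\lambda$, and Lemma 3(c) applies to each. Again $|\Delta_k(H)|\le Cb\beta\lambda e_Q$. This proves (14).

*Summation.* For a power of two $a$ with $1\le a<2m$, consider the pairs $(j,Q)$ with $a/2<|Q|\le a$. The maximal sets $Q_l$ among them are disjoint, and there are at most $2m/a$ of them.

Inside one $Q_l$, each level has at most one such cluster. These clusters form a nested sequence on consecutive levels. When the sequence includes levels $j$ and $j-2$, the latter cluster is $Q^*$ for the former. Telescoping separately over even and odd levels gives $\sum\lambda_{j,Q}\le2a$ along the sequence.

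By (13), $e_Q\le\|f_{Q_l}\|_\pi+(\epsilon+2\beta)|Q_l|$ along the sequence. Cauchy–Schwarz and (13) now give
$$\sum_{j,Q}\lambda_{j,Q}e_Q\le\sum_a2a\Big[\sqrt{2m/a}\,(\|f_I\|_\pi+\beta m)+(\epsilon+2\beta)m\Big]\le Cm\big(\|f_I\|_\pi+(\epsilon+\beta)m\big).$$
By (14), the left side of (12) is at most $\kappa m\|f_I\|_\pi+\kappa(\epsilon+\beta)m^2$, where $\kappa=Cb^2\beta\ge\beta$. Minimality gives $\epsilon\le\max\{\kappa,\sqrt{\kappa(\epsilon+\beta)}\}$, so $\epsilon\le2\kappa$.

Finally, let $f\in\mathcal C$, and let $\hat f$ be the average of $m_0$ independent elements of $\mathcal U$ with mean $f$. Then $\mathbb E\hat f^2=(1-\beta^2)f^2+\beta^2$ and $\mathbb E\|\hat f\|_\pi\le\|f\|_\pi+\beta$. Apply (12) to $m_0\hat f$ and average. ∎

#### Conditionally independent rows

The next lemma uses the entropic descent of Burstein, Iosevich and Krause [6], whose Remark 1.7 also announces this dependence on $\delta$. We include a proof because our rows are not identically distributed and need not come from a flat transform.

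**Lemma 4.** *Let $a_t\in[-1,1]^p$ be at most $T$ independent random vectors, and put $F_t(x)=\langle a_t,x\rangle^2$. Suppose $T\ge\delta^{-2}\bar S\log(2/\delta)\big(L\log2p+\log(1/\eta)\big)$. With probability at least $1-\eta/4$, every $x$ with $\|x\|_1\le1$ satisfies*
$$\Big|\sum_t(F_t-\mathbb EF_t)\Big|\le C\delta\Big(\sum_t(F_t+\mathbb EF_t)+T/\bar S\Big).$$

*Proof.* First fix the rows and $x$. Write $\langle a_t,x\rangle=\langle\tilde a_t,y\rangle$, where $\tilde a_t=(a_t,-a_t)$ and $y$ is a probability vector on $2p$ points. Let $\rho_j=2^{-j}$, and choose $J$ with $\rho_J\le\delta/\sqrt{\bar S}$.

Start from the uniform vector $\hat y$ and run stages $j=1,\dots,J$. In stage $j$, while some $t$ has $|\langle\tilde a_t,y-\hat y\rangle|>\rho_j$, multiply each $\hat y_i$ by $\exp(\pm\rho_j\tilde a_{t,i})$ and normalize. The sign is that of the error. By Hoeffding's lemma, each update lowers $\mathrm{KL}(y\|\hat y)$ by at least $\rho_j^2/2$. The numbers $n_j$ of updates therefore satisfy
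$$\sum_jn_j\rho_j^2\le2\log2p. \tag{15}$$

After stage $j$, put $G_{t,j}=(|\langle\tilde a_t,\hat y\rangle|-\rho_j)_+^2$, with $G_{t,0}=0$. Then $0\le\sqrt{F_t}-\sqrt{G_{t,j}}\le2\rho_j$, so
$$0\le F_t-G_{t,j}\le\min(F_t,4\rho_j\sqrt{F_t}).$$
Put $h_{t,j}=G_{t,j}-G_{t,j-1}$ up to and including the first stage with $G_{t,j}\ge(\rho_j/\delta)^2$, and $h_{t,j}=0$ afterwards. Whether or not such a stage exists,
$$\Big|F_t-\sum_jh_{t,j}\Big|\le4\delta(F_t+1/\bar S). \tag{16}$$
Moreover $|h_{t,j}|\le\min(F_t,8\rho_j\sqrt{F_t})$, and $h_{t,j}\ne0$ implies $\rho_j\ge\delta\sqrt{F_t}/4$. Hence
$$\sum_jh_{t,j}^2/\rho_j^2\le CF_t\log(2/\delta). \tag{17}$$

The updates commute. So $(h_{t,j})_t$ is determined by the *record* of how often each pair (row, sign) was used in each of the first $j$ stages. Put $\alpha=\delta^3/(2\bar S)$. Give a record the mass $2^{-j}\prod(1-\alpha)\alpha^{\text{count}}$, where the product runs over its entries. All the masses together sum to at most 1. Our record has mass $e^{-\Gamma_j}$, where
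$$\Gamma_j\le j+4\alpha Tj+\log(1/\alpha)\sum_{i\le j}n_i .$$
By (15), $\sum_j\rho_j^2\Gamma_j\le C(\alpha T+L\log2p)$.

Let $\varepsilon_t$ be independent uniform signs, and let $\theta=\delta/\log(2/\delta)$. By Hoeffding's bound and a weighted union bound, with probability at least $1-e^{-z}$ all records satisfy
$$\sum_t\varepsilon_th_{t,j}\le\frac{\theta}{2\rho_j^2}\sum_th_{t,j}^2+\frac{\rho_j^2}{\theta}(\Gamma_j+z).$$
Sum over $j$ and use (16), (17) and the hypothesis on $T$. For large $C_2,C_3$, the variable $Z_0=\sup_x\sum_t(\varepsilon_t-C_2\delta)F_t$ satisfies
$$\mathbb P\big(Z_0>C_3\delta T/\bar S+z/\theta\big)\le e^{-z}\qquad(z>0).$$

Now let the rows be random, and put
$$Z_\pm=\sup_x\sum_t\big[\pm(F_t-\mathbb EF_t)-C_2\delta(F_t+\mathbb EF_t)\big].$$
Jensen's inequality with an independent copy of the rows, symmetrization and Cauchy–Schwarz give
$$\mathbb Ee^{\theta Z_\pm/4}\le\mathbb Ee^{\theta Z_0/2}\le2\exp\big(C_3\theta\delta T/(2\bar S)\big).$$
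Since $\theta\delta T/\bar S\ge\log(1/\eta)$, Markov's inequality completes the proof. ∎

#### End of the proof

Choose the least $b\ge1$ with $b^4\beta^2\le\delta^2/\bar S$. Then
$$b\le CL,\qquad\beta^{-2}\le C\bar SL^4/\delta^2,\qquad\Lambda\le Cq^{-1}\log\frac{D\bar S}{\delta\eta}.$$
The second term of (4) therefore implies (5).

For $\|x\|_1\le1$, the function $f=BWx/M$ lies in $\mathcal C$. Proposition 1 gives
$$|\nu_0(f^2)-\pi(f^2)|\le C\delta\big(\pi(f^2)+1/\bar S\big).$$

Given the states at even times, the states at odd times are independent, with conditional laws $\Pi_0(Y_{t,0},\cdot)$. The same holds with the parities exchanged. The entries of $BW/M$ lie in $[-1,1]$, so Lemma 4 applies conditionally to each parity. Adding the two bounds and undoing the time shift gives
$$|\nu(f^2)-\nu_0(f^2)|\le C\delta\big(\nu(f^2)+\nu_0(f^2)+1/\bar S\big).$$
Both estimates hold for all such $x$ with probability at least $1-3\eta/4$.

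If $x$ is $S$-sparse and $\|x\|_1=1$, then $\pi(f^2)\ge1/\bar S$. Run the argument with a sufficiently small constant multiple of $\delta$, which changes only the constant in (4). By homogeneity, every $S$-sparse $x$ then satisfies
$$\big|\,\|BWx\|_\nu^2-\|BWx\|_\pi^2\big|\le\tfrac\delta3\|BWx\|_\pi^2 .$$
This is the assertion with $R$ omitted.

The projection step is standard [2,3,13]. For fixed $y$,
$$\mathbb P\big(|\|Ry\|_2^2-\|y\|_2^2|>\tfrac\delta6\|y\|_2^2\big)\le2e^{-c\delta^2K}.$$
Given the trajectory, the vectors $\mathrm{diag}(\nu)^{1/2}BWx$ with $x$ $S$-sparse lie in $\binom pS$ subspaces of dimension at most $S$. The unit sphere of each has a $1/4$-net of size at most $9^S$. So $R$ preserves all their squared norms within a factor $1\pm\delta/3$, except with probability at most $2(9ep/S)^Se^{-c\delta^2K}\le\eta/4$. Combining the two distortions proves Theorem 1. ∎

## Appendix 2

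### Proof of Theorem 2

Since $BW$ is the Walsh matrix, it suffices to find a nonzero function with at most $S$ Walsh coefficients that vanishes on the trajectory.

*Case 1.* The states are independent and uniform. We use [7, Theorem 3.1]. It states that if $\min(g,D-g)\ge12\log_2D$, and each Walsh row is kept independently with probability at most $c'(S/n)\log S\log(n/S)$, then the kept rows annihilate a nonzero $S$-sparse vector with probability $1-o(1)$.

Draw a Poisson number of uniform states with mean $2cS\log S\log n$. For small $c$, the set drawn is a Bernoulli sample of this kind. It can be coupled to contain $X_1,\dots,X_T$ with probability $1-o(1)$.

*Case 2.* Form $\lfloor D/g\rfloor\ge\lfloor\sqrt D\rfloor$ disjoint groups of $g$ sub-chains. For one group, let $E$ be the set on which all its coordinates equal $+1$. The indicator of $E$ has exactly $S$ Walsh coefficients.

By stationarity, the probability of entering $E$ in a given step equals that of leaving it, which is at most $g/(2\tau S)$. The transition matrix of the group, restricted to $E^c$, is a symmetric positive semidefinite matrix $P_\circ$. Jensen's inequality for its spectral measure gives
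$$\mathbb P(X_1,\dots,X_T\notin E)=\langle\mathbf 1,P_\circ^{T-1}\mathbf 1\rangle_\pi\ge\pi(E^c)\left(\frac{\langle\mathbf 1,P_\circ\mathbf 1\rangle_\pi}{\pi(E^c)}\right)^{T-1}\ge\frac12\Big(1-\frac g{\tau S}\Big)^{T}.$$
Since $g/(\tau S)\le1/2$, this is at least $\frac12e^{-2Tg/(\tau S)}\ge\frac12D^{-1/4}$. The groups are independent, so with probability $1-o(1)$ some group avoids its set $E$ throughout. The indicator of that set is the required function. ∎
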